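# Separating PAC and Regret: Uniform PAC Lower Bounds for Episodic Reinforcement Learning with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A Uniform-PAC bound limits, for every $\varepsilon$ at once, how many episodes of an infinite run are $\varepsilon$-suboptimal. In tabular MDPs this guarantee costs essentially nothing beyond regret. We show that it costs a full factor of the dimension once episodes come with i.i.d. side information. If each episode has its own known reward function, the optimal Uniform-PAC bound is $\tilde\Theta(S^2AH^3/\varepsilon^2)$, although the optimal regret remains $\tilde\Theta(\sqrt{SAH^3T})$. For linear contextual bandits with two actions it is $\tilde\Theta(d^2/\varepsilon^2)$, against regret $\tilde\Theta(\sqrt{dT})$. In both models the worst-case number of mistakes of every algorithm grows like $\ln T$, even at constant confidence, until $\ln T$ reaches the dimension. The lower bounds rest on a code that no short adaptive experiment can distinguish from the uniform distribution.

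## 1 Introduction

A treatment rule that is deployed indefinitely should seriously harm only a bounded number of patients. Dann, Lattimore and Brunskill [1] formalized this requirement as the Uniform-PAC criterion. Their algorithm UBEV meets it in episodic MDPs by combining two ideas. It controls the transition error only along the optimal value function, which makes the leading term linear in the number of states. It also uses time-uniform confidence bounds, which remove all dependence on the number of episodes $T$. The result converts into a regret bound that is optimal up to a factor of the horizon, and that factor was later removed [2].

Patients, however, differ in how they value outcomes. Suppose a new treatment has an unknown distribution over $S$ outcomes, the same for everyone. Each patient arrives with known utilities, drawn i.i.d., and receives either the new treatment or a standard one of known value. A trial of size about $\ln T/\varepsilon^2$ suffices to advise the next $T$ patients, and one of size $S/\varepsilon^2$ suffices to advise everybody. An online learner can correct its errors as it goes, so one might expect it to make only about $1/\varepsilon^2$ mistakes. We show that it can do no better than the smaller of the two trials. More generally:

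- (a) With i.i.d. side information, a tabular mistake bound can be linear in $S$ or independent of $T$, but not both.
- (b) The $\tilde O(d^2/\varepsilon^2)$ Uniform-PAC bound for linear bandits [3] is optimal already for two actions.
- (c) In both models, converting an optimal Uniform-PAC bound into a regret bound loses the square root of the dimension.

The table gives the minimax rates for small $\varepsilon$ and large $T$, up to logarithmic factors. The factors hidden in the last two columns do not depend on $T$.

| Model | Regret | $\varepsilon$-mistakes in $T$ episodes | Uniform-PAC |
|---|---|---|---|
| Tabular, one reward function [1, 2, 9] | $\sqrt{SAH^3T}$ | $SAH^3/\varepsilon^2$ | $SAH^3/\varepsilon^2$ |
| Tabular, i.i.d. reward functions (Theorems 1, 3) | $\sqrt{SAH^3T}$ | $SAH^3\min\{S,\ln T\}/\varepsilon^2$ | $S^2AH^3/\varepsilon^2$ |
| Linear, two actions (Theorem 2) | $\sqrt{dT}$ [6, 7] | $d\min\{d,\ln T\}/\varepsilon^2$ | $d^2/\varepsilon^2$ |

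**Notation and setup.** A *tabular MDP with side information* has $S$ states, $A$ actions, horizon $H$ and an unknown time-dependent kernel $P(\cdot\mid s,a,t)$. Before episode $k$ the agent sees a *context*, which consists of the initial state and a reward function $r_k(s,a,t)\in[0,1]$. It then selects a deterministic policy $\pi_k$, possibly at random, and observes one trajectory. We write $V^\pi_{k,t}$ and $V^\star_{k,t}$ for the value functions under $r_k$.

In a *linear contextual bandit*, the context is a list of $A$ vectors in the unit ball of $\mathbb R^d$. Playing $x$ yields $\langle\omega,x\rangle$ plus standard Gaussian noise, where $\omega$ is unknown and $\|\omega\|_2\le1$.

In both models, $\Delta_k$ is the optimal expected return for the $k$th context minus that of the selected policy, as in [2, 3]. Let
$$N_\varepsilon(T)=\sum_{k\le T}\mathbb I\{\Delta_k>\varepsilon\},\qquad N_\varepsilon=N_\varepsilon(\infty),\qquad R(T)=\sum_{k\le T}\Delta_k .$$
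Our lower bounds use i.i.d. contexts from a distribution known to the agent. Our upper bounds hold for every context sequence fixed in advance, and hence for i.i.d. contexts. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such constants.

## 2 Uniform PAC and Existing Lower Bounds

An algorithm is $(\varepsilon,\delta)$-*PAC* with bound $F$ if $\mathbb P(N_\varepsilon>F)\le\delta$. It is *Uniform-PAC* with bound $F(\cdot)$ if $\mathbb P(\exists\varepsilon>0:N_\varepsilon>F(\varepsilon))\le\delta$. A Uniform-PAC bound with leading term $D/\varepsilon^2$ gives regret with leading term $\tilde O(\sqrt{DT})$ [1, Theorem 3]. We first explain why earlier lower bounds leave the optimal $D$ open in our two models.

**Limitations of regret lower bounds.** He et al. [3] proved the Uniform-PAC bound $O(d^2\log^3(d/(\delta\varepsilon))/\varepsilon^2)$ for linear bandits, and Wu et al. [4] extended it to bounded eluder dimension. The matching lower bound comes from $\Omega(d\sqrt T)$ regret [8], which needs exponentially many actions per round. With two actions this route gives only $d/\varepsilon^2$. The $\ln T$ lower bound of Lai and Robbins [13] does not apply either. It concerns expected regret and disappears at a fixed confidence level.

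**Limitations of reward-free lower bounds.** Quadratic dependence on $S$ is necessary when an agent must stop exploring and then plan for every reward function [10]. A factor $\ln N$ is necessary when it must succeed on each of $N$ tasks [11]. Wu et al. [12] transfer the reward-free bound to online regret by choosing the rewards adversarially. Our agent never has to stop exploring, may fail on some contexts, and faces rewards that are independent of its data. Theorem 3 shows that its regret has no extra factor of $\sqrt S$.

### 2.1 Separating the Performance Guarantees

**Theorem 1.** *Let $A,H\ge2$, $0<\varepsilon\le H/40$ and $T\ge(S^3AH^3/\varepsilon^2)^2$, and suppose $\Lambda:=\min\{S,\ln T\}\ge C$. There is a context distribution such that every algorithm satisfies, for some kernel $P$,*
$$\mathbb P\left(N_\varepsilon(T)>c\,\frac{SAH^3\Lambda}{\varepsilon^2}\right)>\frac14 .$$
*In particular, every PAC or Uniform-PAC bound with $\delta\le1/4$ is at least $cS^2AH^3/\varepsilon^2$. If $H\ge4\log_2S$, the initial state can be the same in all contexts.*

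**Theorem 2.** *Consider linear contextual bandits with $A\ge2$ actions, and let $\Lambda:=\min\{d,\ln(AT)\}$.*

*(a) Suppose $\Lambda\ge C$, $0<\varepsilon\le\frac1{13}\sqrt{\Lambda/d}$ and $T\ge(d/\varepsilon)^4$. There is a context distribution such that every algorithm satisfies $\mathbb P(N_\varepsilon(T)>c\,d\Lambda/\varepsilon^2)>1/4$ for some $\omega$. In particular, for $d\ge C$, $\varepsilon\le1/13$ and $\delta\le1/4$, every PAC or Uniform-PAC bound is at least $cd^2/\varepsilon^2$, even if $A=2$.*

*(b) For every $T$ and $\varepsilon,\delta\in(0,1)$, some algorithm has $N_\varepsilon(T)\le(d\Lambda/\varepsilon^2)\operatorname{polylog}(d,1/\varepsilon,1/\delta)$ with probability at least $1-\delta$.*

The proofs are in Appendix A. Part (b) follows from known arguments and is included to show that (a) is tight.

In all our hard instances, every policy has gap either zero or greater than $\varepsilon$. Theorem 2 therefore also shows that the $T$-independent regret bound $\tilde O(d^2/\Delta)$ of Zhang et al. [5], for minimal gap $\Delta$, cannot be improved for two actions beyond logarithmic factors.

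## 3 The Capped KL Algorithm

Theorem 1 is matched by optimistic planning over KL balls whose radius first grows like $\ln k$ and is then capped. Write $z=(s,a,t)$. Let $n_k(z)$ and $\hat P_k(z)$ be the visit count and the empirical next-state distribution before episode $k$, with $\hat P_k(z)$ uniform if $n_k(z)=0$. Define
$$g(n)=\ln\frac{18SAH(n+1)^3}{\delta},\qquad B(n)=S\ln(n+1)+g(n),\qquad L_k(n)=2\ln(k+1)+g(n),$$
and let $\beta_k(n)=\min\{B(n),L_k(n)\}$.

> **Algorithm 1 (Capped KL).** In episode $k$, observe the context and set $\tilde V_{H+1}=0$.
>
> 1. For $t=H,\dots,1$:
>    - For each $z=(s,a,t)$, let $\tilde P(z)$ maximize $Q^\top\tilde V_{t+1}$ over distributions $Q$ with $n_k(z)\,\mathrm{KL}(\hat P_k(z)\|Q)\le\beta_k(n_k(z))$. Every $Q$ is allowed if $n_k(z)=0$.
>    - For each $s$, set $\tilde V_t(s)=\max_a[r_k(s,a,t)+\tilde P(s,a,t)^\top\tilde V_{t+1}]$, and let $\pi_k(s,t)$ be a maximizer.
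> 2. Execute $\pi_k$ and update the counts.

Each maximization over $Q$ is a convex program, as in KL-UCRL [14]. The two radii play different roles:

- The ball given by $L_k$ need not contain the true kernel. As in [1, 15], it only has to be optimistic for one value function per episode. The term $2\ln(k+1)$ pays for a union bound over the contexts.
- The ball given by $B$ contains the true kernel with high probability. It is valid for all contexts at once, so the radius can stop growing.

## 4 Uniform PAC Analysis

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\varepsilon\in(0,H]$ and all $T$ simultaneously,*
$$N_\varepsilon(T)\lesssim\frac{SAH^3}{\varepsilon^2}\min\left\{S,\ \ln(eT)+\frac{S\varepsilon}{\sqrt H}\right\}\ln^2\frac{eSAH^2}{\varepsilon\delta},$$
$$R(T)\lesssim\left(\sqrt{SAH^3T}+S^2AH^{5/2}\right)\ln^2\frac{eSAHT}{\delta}.$$

Letting $T\to\infty$ gives a Uniform-PAC bound that matches Theorem 1, up to the squared logarithm, for every $\varepsilon\le H/40$. The leading regret term matches the lower bound for a single reward function [9]. One algorithm is thus near-optimal for both criteria. Its regret guarantee cannot be recovered from any Uniform-PAC bound, since the conversion yields at best order $S\sqrt{AH^3T}$.

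### 4.1 Enabling Lower Bounds With Hidden Codes

Consider an agent that stops trying a treatment for good. It must first have ruled out that the treatment is best for some rare context. This is a testing problem, and testing can be much cheaper than estimation. Our main tool is a hypothesis for which it is not cheaper, even with adaptive queries.

**Definition 1.** A *$\kappa$-experiment* is a family of positive densities $q_\theta(y\mid x)$, indexed by parameters $\theta\in\{-1,1\}^m$ and queries $x$, with two properties:

1. For all $x,y$, the function $\theta\mapsto\ln q_\theta(y\mid x)$ is a polynomial of degree at most two on the cube.
2. For all $\theta,x$, we have $\sum_{i=1}^m\mathrm{KL}\big(q_\theta(\cdot\mid x)\,\|\,q_{\theta^{\oplus i}}(\cdot\mid x)\big)\le\kappa$, where $\theta^{\oplus i}$ is $\theta$ with coordinate $i$ flipped.

**Lemma 1 (Hidden code).** *There is $m_0\ge1000$ such that for each $m\ge m_0$ some nonempty $\mathcal C\subset\{-1,1\}^m$ has the following properties.*

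*(a) $|\mathcal C|\le e^{m/20}$, and $\langle v,v'\rangle\le m/2$ for distinct $v,v'\in\mathcal C$.*

*(b) The far set $\mathcal F=\{\theta:\langle\theta,v\rangle\le m/2\text{ for all }v\in\mathcal C\}$ is nonempty.*

*(c) Take any $\kappa$-experiment and any randomized test that makes at most $m/(1000\kappa)$ adaptive queries. Its acceptance probabilities under $\theta\sim\mathrm{Unif}(\mathcal C)$ and $\theta\sim\mathrm{Unif}(\mathcal F)$ differ by at most $1/8$.*

Random codes are a classical source of hard testing problems [16]. That a random code imitates the uniform input through a fixed channel is the soft covering lemma [17], whose truncation argument we borrow. Here the agent knows the code and designs the channel in response. We handle this by noting that, whatever the agent does, the superlevel sets of the likelihood are quadratic threshold sets. A single code can approximate the measure of all such sets.

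The closest statistical results concern nonsmooth functionals. Tolerant uniformity testing needs almost linearly many samples [18]. Meisami [20], answering a question of Maiti et al. [19], recently used moment matching on the cube to show that $O(d/\varepsilon^2)$ adaptive samples do not always suffice to estimate the optimal value of a linear bandit. Lemma 1 covers categorical and Gaussian observations together and loses no logarithmic factor. This is what allows us to identify the growth rate $\ln T$.

### 4.2 Proof Sketch

We give each of $K$ treatments its own parameter $\theta^j\in\{-1,1\}^m$ and let each context carry a codeword $v$. The advantage of treatment $j$ over a safe action is proportional to $\langle\theta^j,v\rangle/m-3/4$. The safe action reveals nothing.

If all parameters lie in $\mathcal F$, every use of a treatment is a mistake. If instead $\theta^j\in\mathcal C$, then withholding treatment $j$ is a mistake whenever it is available and $v=\theta^j$. This context recurs often within $T$ episodes as long as $m\lesssim\ln T$. By Lemma 1, the agent needs about $m/\kappa$ uses of a typical treatment to tell the two cases apart, so it makes about $Km/\kappa$ mistakes.

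In tabular MDPs we can take $K\asymp SAH$ and $\kappa\asymp\varepsilon^2/H^2$. In linear bandits we can take $K\asymp d/m$ and $\kappa\asymp\varepsilon^2/m$.

### 4.3 Discussion of the Bounds

For $\ln T<S$, Theorems 1 and 3 match up to $T$-independent logarithms when $\varepsilon\le\sqrt H\ln T/S$. We do not determine the rate for larger $\varepsilon$ and general $H$ in this range. The quadratic regime begins only after exponentially many episodes, and Theorem 3 shows that this is unavoidable for small $\varepsilon$.

For $H=2$ and $A\le2^S$, Theorem 1 is tight up to a constant. Try each first-step pair $(s,a)$ at its first $C\Lambda/\varepsilon^2$ opportunities, and act greedily afterwards. The second-step values are known. With probability $3/4$, Hoeffding's inequality (if $\Lambda=\ln T$) or $L_1$ concentration (if $\Lambda=S$) makes every estimate used accurate to $\varepsilon/2$.

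As in [1, 3], our gap belongs to the deterministic policy that is actually executed, which is the treatment the patient receives. Other work allows stochastic policies and averages over their randomness [21]. With side information, the two conventions give polynomially different answers.

**Theorem 4.** *Let $\bar\Delta_k$ be the average of $\Delta_k$ over the agent's random choice in episode $k$. In the tabular model, some algorithm satisfies with probability at least $1-\delta$, for all $\varepsilon\in(0,H]$,*
$$\#\{k:\bar\Delta_k>\varepsilon\}\le\left(\frac{SAH^3}{\varepsilon^2}+\frac{S^2AH^{5/2}}{\varepsilon}\right)\operatorname{polylog}\left(S,A,H,\frac H\varepsilon,\frac1\delta\right).$$

Theorem 1 still applies to this algorithm. It executes order $S^2AH^3/\varepsilon^2$ bad policies, but spreads them so thinly that the averaged criterion does not register most of them.

## 5 Conclusion

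With i.i.d. side information, a bound on the lifetime number of mistakes costs a factor of the dimension more than regret suggests. The factor $\ln T$, which time-uniform concentration removes for a single reward function, is then part of the minimax rate until it reaches the dimension.

Two questions remain. The term $S^2AH^{5/2}/\varepsilon$ in the finite-$T$ upper bound may be removable. Our context distributions are also worst-case and non-explicit, and it would be useful to characterize those that admit Uniform-PAC bounds linear in the dimension.

# Appendices

## A Lower Bound Proofs

### A.1 Screening Problems

Fix $m\ge m_0$, the sets $\mathcal C,\mathcal F$ of Lemma 1, and a $\kappa$-experiment with $\kappa\le1$. A *screening problem* has $K$ treatments with parameters $\theta^1,\dots,\theta^K\in\{-1,1\}^m$. Its contexts are i.i.d., with a law that does not depend on the parameters.

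Given the context, a policy either applies no treatment or applies exactly one treatment $j$. The latter amounts to one query of the experiment with parameter $\theta^j$, and nothing else the agent observes depends on the parameters. We require two conditions.

- **Null instances.** If all $\theta^j\in\mathcal F$, every policy that applies a treatment has gap greater than $\varepsilon$.
- **Planted instances.** Suppose one $\theta^j$ lies in $\mathcal C$ and the others lie in $\mathcal F$. Then with probability at least $p$ the context is *critical*, meaning that every policy that does not apply treatment $j$ has gap greater than $\varepsilon$.

**Lemma A.1.** *Let $n=\lfloor m/(1000\kappa)\rfloor$, so that $n\ge m/(2000\kappa)$. If $pT\ge20Kn$, then every algorithm has $\mathbb P(N_\varepsilon(T)>Kn/8)>1/4$ on some null or planted instance.*

*Proof.* Suppose not. Let $n_j$ count the episodes up to $T$ that apply treatment $j$. Draw all parameters independently from $\mathrm{Unif}(\mathcal F)$. With probability at least $3/4$ we have $\sum_jn_j\le Kn/8$, and then at most $K/8$ indices have $n_j>n$. Hence some fixed $j$ satisfies
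$$\mathbb P(n_j\le n)\ge\tfrac34\cdot\tfrac78=\tfrac{21}{32}.$$

Consider the following test for $\theta^j$. It draws the other parameters and the contexts itself and simulates the algorithm, making a query whenever treatment $j$ is applied. It rejects if an $(n+1)$st query is requested by episode $T$, and accepts otherwise. By Lemma 1(c), drawing $\theta^j$ from $\mathrm{Unif}(\mathcal C)$ instead gives $\mathbb P(n_j\le n)\ge17/32$.

In each planted instance, the number $G$ of critical contexts is binomial with mean at least $pT$. Chebyshev's inequality gives $\mathbb P(G<pT/2)\le4/(pT)\le1/5$. So with probability at least $17/32-1/5>1/4$,
$$N_\varepsilon(T)\ge G-n_j\ge10Kn-n>Kn/8.$$
This probability is an average over planted instances, which contradicts our assumption. ∎

### A.2 Proof of Theorem 1

We combine the paired outcome states of [10] with the waiting construction of [9]. Set
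$$m=\lfloor\Lambda/4\rfloor,\qquad\lambda=20\varepsilon/H\le\tfrac12,\qquad H_0=\lfloor H/2\rfloor,\qquad H_1=H-H_0 .$$
For $C$ large enough, $m\ge m_0$.

**Dynamics.** There are $2m$ outcome states $(i,\sigma)\in[m]\times\{-1,1\}$ and $S-2m\ge S/2$ waiting states. Fix an action $a_0$. A treatment is a triple $j=(s,a,t)$ with $s$ a waiting state, $a\ne a_0$ and $t\le H_0$. Thus $SAH/12\le K\le SAH$. Treatment $j$ leads to $(i,\sigma)$ with probability
$$\frac{1+\lambda\sigma\theta^j_i}{2m}.$$
All other transitions are self-loops.

**Contexts.** The initial state is a uniform waiting state, and $v$ is independently uniform on $\mathcal C$. Rewards are zero for $t\le H_0$. For $t>H_0$, waiting states pay $1/2+3\lambda/8$ and state $(i,\sigma)$ pays $\mathbb I\{\sigma=v_i\}$.

**Gaps.** From the initial state, a deterministic policy either waits throughout or applies one specific treatment. Treatment $j$ has return $H_1\big(\frac12+\frac{\lambda\langle\theta^j,v\rangle}{2m}\big)$. Its advantage over waiting is therefore
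$$\frac{H_1\lambda}{2}\left(\frac{\langle\theta^j,v\rangle}{m}-\frac34\right).$$
This is at most $-H_1\lambda/8<-\varepsilon$ if $\langle\theta^j,v\rangle\le m/2$, and equals $H_1\lambda/8>\varepsilon$ if $\theta^j=v$. The null condition follows. In a planted instance, a context is critical if it starts in the state of treatment $j$ and has $v=\theta^j$. Since $|\mathcal C|\le\sqrt T$, we may take $p=1/(S\sqrt T)$.

**Information.** The log-probability of $(i,\sigma)$ is affine in $\theta_i\in\{-1,1\}$. Flipping $\theta_i$ swaps two probabilities, which gives divergence
$$\frac\lambda m\ln\frac{1+\lambda}{1-\lambda}\le\frac{4\lambda^2}m.$$
So this is a $\kappa$-experiment with $\kappa=4\lambda^2=1600\varepsilon^2/H^2\le1$.

The assumption on $T$ gives $pT\ge S^2AH^3/\varepsilon^2\ge20Kn$. Lemma A.1 applies, and $Kn/8\gtrsim SAH^3\Lambda/\varepsilon^2$. Taking $T$ large enough that $\ln T\ge S$ gives the statement about PAC bounds.

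**Fixed initial state.** Suppose $H\ge4\log_2S$ and let $b=\lfloor\log_2(S/2)\rfloor$. Label $2^b\ge S/4$ waiting states by $0,\dots,2^b-1$, and always start in $0$. At steps $t\le b$, action $a$ moves $s$ to $(2s+\mathbb I\{a\ne a_0\})\bmod2^b$. Treatments are placed at these states for $b<t\le H_0$. Then $K\ge SAH/96$, every treatment is reachable, and every context with $v=\theta^j$ is critical. The rest of the proof is unchanged. ∎

### A.3 Proof of Theorem 2

**(a)** Let $m=\lfloor\Lambda/2\rfloor\ge\Lambda/3$, $K=\lfloor(d-1)/m\rfloor\ge d/(4m)$ and $\lambda=5\varepsilon$. Reserve $K$ disjoint blocks of $m$ coordinates and one extra coordinate. Let $\omega$ equal $\lambda\theta^j/\sqrt m$ on block $j$, $3\lambda/4$ on the extra coordinate, and zero elsewhere. Then
$$\|\omega\|_2^2\le2K\lambda^2\le150\,d\varepsilon^2/\Lambda\le1.$$

A context picks a uniform block $j$ and $A-1$ independent uniform codewords. For each codeword $v$ it offers the vector $v/\sqrt m$ on block $j$, and playing it applies treatment $j$. The last action is the unit vector of the extra coordinate.

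A treatment has advantage $\lambda(\langle\theta^j,v\rangle/m-3/4)$ over the last action, and $\lambda/4>\varepsilon$. So the null condition holds, and in a planted instance any context that offers $\theta^j$ on block $j$ is critical. Since $|\mathcal C|\le\sqrt{AT}$, such a context has probability at least
$$\frac1{2K}\min\left\{1,\frac{A-1}{|\mathcal C|}\right\}\ge\frac1{4K\sqrt T}=:p.$$

The observation is $\mathcal N(\lambda\langle\theta^j,v\rangle/m,1)$, whose log-density is quadratic in $\theta^j$. Each flip gives divergence $2\lambda^2/m^2$, so $\kappa=50\varepsilon^2/m\le1$. Because $Km\le d$, we have $80K^2n\le d^2/\varepsilon^2\le\sqrt T$, which gives $pT\ge20Kn$. Lemma A.1 applies, and $Kn/8\gtrsim d\Lambda/\varepsilon^2$.

**(b)** If $\Lambda=d$, use the bound of [3] stated in Section 2. Otherwise use the selective sampling rule of [6, 22]. Put
$$\eta=\frac{\varepsilon^2}{4\big(1+\sqrt{2\ln(2AT/\delta)}\big)^2},$$
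and let $\Sigma=I+\sum xx^\top$, summed over stored actions. If some offered $x$ has $x^\top\Sigma^{-1}x>\eta$, play and store the first such $x$. Otherwise act greedily for the ridge estimate computed from the stored data.

Given the contexts, the stored actions are deterministic. In a greedy round, each prediction error is therefore Gaussian, with variance at most $\eta$ and bias at most $\sqrt\eta$. By a union bound, with probability at least $1-\delta$ all these errors are at most $\varepsilon/2$. In that case no greedy round is an $\varepsilon$-mistake.

The number $N$ of stored actions satisfies $(1+\eta)^N\le\det\Sigma\le(1+N/d)^d$, so $N\lesssim(d/\eta)\ln(1/\eta)$. Since $\ln(AT)\le d$, this is the claimed bound. ∎

### A.4 Proof of Lemma 1

Let $\mu$ be the uniform measure on the cube. Call $\{\theta:f(\theta)>0\}$ a *quadratic set* if $f$ is a polynomial of degree at most two.

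**Choosing the code.** Draw $N=\lfloor e^{m/20}\rfloor$ independent uniform points, and let $\nu$ be their empirical measure. For fixed $v$, Hoeffding's inequality gives $\mu(\langle\theta,v\rangle>m/2)\le e^{-m/8}$. Hence all pairwise inner products are at most $m/2$, except with probability $N^2e^{-m/8}\le e^{-m/40}$. In that case the points are distinct. For every choice of points we also have
$$\mu(\mathcal F^c)\le Ne^{-m/8}\le e^{-3m/40}.$$

Polynomials of degree at most two on the cube form a space of dimension at most $m^2$. The quadratic sets therefore have VC dimension at most $m^2$, and by Sauer's lemma there are at most $(2^m+1)^{m^2}$ of them. By Hoeffding's inequality,
$$|\nu(E)-\mu(E)|\le e^{-m/50}\quad\text{for all quadratic sets }E,\tag{1}$$
except with probability $2(2^m+1)^{m^2}\exp(-2Ne^{-m/25})$. This tends to zero because $Ne^{-m/25}\sim e^{m/100}$. For large $m$ we can thus fix a code satisfying (a), (b) and (1).

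For (c), averaging over the test's randomness lets us assume that the test is deterministic. We may also assume that it makes exactly $n\le m/(1000\kappa)$ queries. Let $p_\theta$ be the density of its transcript $Y$, and let $p_\mu,p_\nu$ be the corresponding mixtures. Put $\ell(\theta,y)=p_\theta(y)/p_\mu(y)$.

**The likelihood ratio is rarely large.** Let $\theta\sim\mu$ and $Y\sim p_\theta$. We bound the information coordinate by coordinate, as in Assouad-type arguments for adaptive sensing [23]:
$$I(\theta;Y)=\sum_iI(\theta_i;Y\mid\theta_{<i})\le\sum_iI(\theta_i;Y\mid\theta_{-i})\le\mathbb E\sum_i\mathrm{KL}(p_\theta\|p_{\theta^{\oplus i}})\le n\kappa .$$
The first inequality uses independence of the coordinates, and the second uses convexity of KL. The last uses the chain rule and Definition 1.

Now $I(\theta;Y)=\mathbb E\ln\ell(\theta,Y)$. The negative part of $\ln\ell(\theta,Y)$ has expectation at most $\sup_{u>0}u\ln(1/u)<1$. With $M=e^{m/100}$, Markov's inequality applied to the positive part gives
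$$\mathbb P(\ell(\theta,Y)>M)\le\frac{n\kappa+1}{m/100}\le\frac1{10}+\frac{100}m.\tag{2}$$

**Comparing the mixtures.** Fix a transcript $y$. This fixes the queries, so $\ln\ell(\cdot,y)$ has degree at most two and each set $\{\theta:\ell(\theta,y)>u\}$ is quadratic. By (1) and $\mathbb E_\mu\ell(\theta,y)=1$,
$$\frac{p_\nu(y)}{p_\mu(y)}\ge\int_0^M\nu(\ell>u)\,du\ge\mathbb E_\mu\min\{\ell,M\}-Me^{-m/50}\ge1-\mathbb E_\mu[\ell\,\mathbb I\{\ell>M\}]-e^{-m/100}.$$
Integrating $(1-p_\nu/p_\mu)_+$ against $p_\mu$ yields
$$\mathrm{TV}(p_\mu,p_\nu)\le\mathbb P(\ell(\theta,Y)>M)+e^{-m/100}.$$
Replacing $\mu$ by $\mathrm{Unif}(\mathcal F)$ adds at most $\mu(\mathcal F^c)$. By (2), the total is at most $\frac1{10}+\frac{100}m+e^{-m/100}+e^{-3m/40}$, which is below $1/8$ for large $m$. ∎

## B Details of PAC Analysis

Fix the context sequence. Let $\psi(n)=\min\{1,g(n)/n\}$ with $\psi(0)=1$. This function is nonincreasing, because $g$ is concave and $g(0)>0$.

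Let $w_k^\pi(z)$ be the probability that $\pi$ visits $z$ from the initial state of episode $k$. Let $w_k(z)$ be the probability, given the earlier episodes, that episode $k$ visits $z$. Define
$$X_k(\pi)=\sum_zw_k^\pi(z)\psi(n_k(z)),\qquad X_k=\sum_zw_k(z)\psi(n_k(z)).$$
For Algorithm 1 we have $X_k=X_k(\pi_k)$. We prove the two theorems first and then the lemmas they use.

### B.1 Proof of Theorem 3

Work on the event of Lemma B.1. Let $I\subseteq[T]$ be nonempty and $\iota=\ln(eSAH|I|/\delta)$. Lemmas B.2 and B.3 and the Cauchy–Schwarz inequality give
$$\sum_{k\in I}\Delta_k\lesssim\min\left\{\iota\sqrt{S^2AH^3|I|},\ \ \iota\sqrt{SAH^3|I|\ln(eT)}+\iota^2S^2AH^{5/2}\right\}.\tag{3}$$
Taking $I=[T]$ proves the regret bound.

If $I$ is the set of $\varepsilon$-mistakes up to $T$, the left side is at least $\varepsilon|I|$. The first branch gives $|I|\lesssim\iota^2S^2AH^3/\varepsilon^2$. This implies $\iota\lesssim\ln(eSAH^2/(\varepsilon\delta))$. The second branch gives
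$$|I|\lesssim\iota^2\left(\frac{SAH^3\ln(eT)}{\varepsilon^2}+\frac{S^2AH^{5/2}}{\varepsilon}\right).$$
Together these prove the mistake bound. ∎

### B.2 Proof of Theorem 4

Suppose episode $k$ is the $j$th with initial state $s$. Compute $\pi_k$ as in Algorithm 1, with $L_{Sj}$ in place of $L_k$. Compute a second policy $\pi'_k$ with the same planner, using $B$ in place of $\beta_k$ and the reward function $z\mapsto\psi(n_k(z))$. Play $\pi'_k$ with probability $j^{-1/2}$, and $\pi_k$ otherwise.

Since $S\sum_j(Sj+1)^{-2}\le1$, the proof of Lemma B.1 still applies. Lemma B.3 is unchanged, and Lemma B.2 holds with $\ln(eSj)$ in place of $\ln(ek)$.

The true kernel is feasible for the second planner. By Lemma B.2(a) and $X_k(\pi_k')\le H$,
$$\max_\pi X_k(\pi)\le X_k(\pi'_k)+CH\sqrt{SX_k(\pi'_k)}\lesssim H\sqrt{SX_k(\pi'_k)}.$$
The left side is nonincreasing along the episodes $k_1<k_2<\cdots$ that start in $s$. With $\iota_j=\ln(eSAHj/\delta)$, Lemma B.3 gives
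$$\sum_{i\le j}i^{-1/2}X_{k_i}(\pi'_{k_i})\lesssim SAH\iota_j^2 .$$
So some $i\le j$ has $X_{k_i}(\pi'_{k_i})\lesssim SAH\iota_j^2/\sqrt j$, and hence
$$\max_\pi X_{k_j}(\pi)\lesssim\sqrt{S^2AH^3}\,\iota_j\,j^{-1/4}.$$
By the first bound of Lemma B.2(b), $\pi_k$ has gap at most $\varepsilon/2$ once $j>j_\varepsilon$. Here $j_\varepsilon$ is polynomial in $S$, $A$, $H$, $H/\varepsilon$ and $\ln(e/\delta)$.

At most $4SH^2/\varepsilon^2$ episodes have $j\le4H^2/\varepsilon^2$. Let $I$ consist of the other episodes with $\bar\Delta_k>\varepsilon$. In these, $\pi_k$ has gap greater than $\varepsilon/2$, so $j\le j_\varepsilon$ and $|I|\le Sj_\varepsilon$. Also $\pi_k$ is played with probability at least $1/2$, so $X_k(\pi_k)\le2X_k$. The second branch of (3) therefore bounds $\varepsilon|I|$, with $Sj_\varepsilon$ in place of $T$. Solving for $|I|$ finishes the proof. ∎

### B.3 Failure Events and Their Probabilities

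**Lemma B.1.** *With probability at least $1-\delta$, the following hold for all $k$ and $z=(s,a,t)$, where $n=n_k(z)$.*

1. *If $n\ge1$, then $n\,\mathrm{KL}(\hat P_k(z)\|P(z))\le B(n)$.*
2. *If $n\ge1$ and $f=\pm V^\star_{k,t+1}$, some $Q$ has $n\,\mathrm{KL}(\hat P_k(z)\|Q)\le\beta_k(n)$ and $Q^\top f\ge P(z)^\top f$.*
3. *$n\ge\frac12\sum_{i<k}w_i(z)-\ln(3SAH/\delta)$.*

*Proof.* Draw in advance an i.i.d. sequence of successors for each $z$, and reveal one at each visit.

For $n$ samples, the method of types gives $\mathbb P(n\,\mathrm{KL}(\hat P\|P)>x)\le(n+1)^Se^{-x}$ [24, Theorem 11.2.1]. So item 1 fails with probability at most $\frac\delta{18}\sum_{n\ge1}(n+1)^{-3}\le\delta/3$.

If $\beta_k(n)=B(n)$, item 2 follows from item 1 with $Q=P(z)$. Otherwise apply Lemma C.1, noting that $V^\star_{k,t+1}$ does not depend on the samples. The total failure probability is at most
$$\frac{2e\delta}{18}\sum_{n,k\ge1}\frac1{(n+1)^2(k+1)^2}\le\frac\delta3 .$$

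For item 3 we use [1, Lemma F.4]: if $\xi_i$ are adapted Bernoulli variables with conditional means $p_i$, then $\mathbb P(\exists k:\sum_{i\le k}\xi_i<\frac12\sum_{i\le k}p_i-x)\le e^{-x}$. A union bound over $z$ gives failure probability at most $\delta/3$. ∎

### B.4 Decomposition of the Optimality Gap

**Lemma B.2.** *On the event of Lemma B.1, the following hold for every $k$.*

*(a) Let $P'$ satisfy $n_k(z)\mathrm{KL}(\hat P_k(z)\|P'(z))\le B(n_k(z))$ at every visited $z$. For any policy $\pi$ and rewards in $[0,1]$, the returns under $P'$ and $P$ differ by at most $CH\sqrt{SX_k(\pi)}$.*

*(b) With $X=X_k(\pi_k)$, the gap of $\pi_k$ is at most*
$$C\min\left\{H\sqrt{SX},\ H\sqrt{X\ln(ek)}+SH^{3/2}X\right\}.$$

*Proof.* For $n=n_k(z)$ let $u(z)=\min\{1,\beta_k(n)/n\}$ and $b(z)=\min\{1,B(n)/n\}$, both equal to $1$ if $n=0$. Then
$$u\le b\le2S\psi(n),\qquad u\le2\ln(ek)\psi(n).\tag{4}$$
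Write $h^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2$, and recall that $h^2\le\min\{2,\mathrm{KL}\}$.

(a) At each $z$, both $h^2(\hat P_k,P)$ and $h^2(\hat P_k,P')$ are at most $2b$. Hence $h^2(P,P')\le8b$. Returns lie in $[0,H]$, so by Lemma C.3 the difference $D_t(s)$ of the two value functions satisfies
$$D_t(s)^2\le64H^2\,\mathbb E^{\pi,P}\Big[\sum_{t'\ge t}b(s_{t'},a_{t'},t')\ \Big|\ s_t=s\Big].\tag{5}$$
Take $t=1$ and use (4).

(b) Drop the index $k$. Item 2 of Lemma B.1 and backward induction give $V^\pi_t\le V^\star_t\le\tilde V_t\le H$. Here $\tilde V$ is the value of $\pi$ under $\tilde P$. The gap is thus at most $D_1$ at the initial state, where $D_t=\tilde V_t-V^\pi_t$. Part (a) gives the first bound.

For the second bound we follow the decomposition of [15]. Fix $z$ and omit the time index $t+1$ of the value functions. By item 2, some $Q$ has $h^2(\hat P,Q)\le2u$ and $Q^\top V^\star\le P^\top V^\star$. If $n=0$, take $Q=P$. Then
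$$(\tilde P-P)^\top\tilde V\le(\tilde P-\hat P)^\top\tilde V+(\hat P-Q)^\top V^\star+(\hat P-P)^\top(\tilde V-V^\star).$$

Let $\sigma_P$ denote the standard deviation under $P$, and let $\|D\|_P^2=P^\top D^2$. By Lemma C.2, both $\sigma_{\hat P}(\tilde V)$ and $\sigma_{\hat P}(V^\star)$ are at most $\sigma_P(V^\pi)+\|D\|_P+H\sqrt{2b}$. Also $\sigma_P(\tilde V-V^\star)\le\|D\|_P$ and $h^2(\hat P,\tilde P)\le2u$. Applying Lemma C.2 to each of the three terms and using $u\le b$ gives
$$(\tilde P-P)^\top\tilde V\lesssim\sqrt u\,\sigma_P(V^\pi)+\sqrt b\,\|D\|_P+Hb.\tag{6}$$

Unrolling the Bellman equations gives $D_1=\sum_zw^\pi(z)(\tilde P(z)-P(z))^\top\tilde V_{t+1}$. Put $U=\sum_zw^\pi(z)u(z)$ and $W=\sum_zw^\pi(z)b(z)$. The law of total variance and (5) give, respectively,
$$\sum_zw^\pi(z)\sigma^2_{P(z)}(V^\pi_{t+1})\le H^2,\qquad\sum_zw^\pi(z)\|D_{t+1}\|^2_{P(z)}\le64H^3W .$$
Summing (6) with Cauchy–Schwarz yields $D_1\lesssim H\sqrt U+H^{3/2}W$. Now apply (4). ∎

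**Lemma B.3.** *On the event of Lemma B.1, every finite nonempty set $I$ of episodes satisfies $\sum_{k\in I}X_k\lesssim SAH\iota^2$, where $\iota=\ln(eSAH|I|/\delta)$.*

*Proof.* This is a version of the counting argument in [1]. Fix $z$ and let $y_k=\sum_{i\in I,\,i<k}w_i(z)\le|I|$. We claim that $\psi(n_k(z))\lesssim\iota/(1+y_k)$.

If $y_k\le4\ln(3SAH/\delta)$, the claim follows from $\psi\le1$. Otherwise item 3 of Lemma B.1 gives $n_k(z)\ge y_k/4\ge1$, and the claim follows from monotonicity of $\psi$.

Using $x\le2\ln(1+x)$ on $[0,1]$ and telescoping,
$$\sum_{k\in I}\frac{w_k(z)}{1+y_k}\le2\ln(1+|I|).$$
Summing over the $SAH$ triples finishes the proof. ∎

## C General Concentration and Comparison Bounds

These three lemmas are variants of known facts, proved here for completeness. The first is close to a deviation bound in [26], and its proof uses the duality of [25] and the averaging argument of [27]. The third is a form of Hellinger subadditivity [28].

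**Lemma C.1.** *Let $\hat P$ be the empirical distribution of $n$ samples from $P$ on a finite set, and let $f$ be a fixed function. With probability at least $1-e(n+1)e^{-x}$, some distribution $Q$ satisfies $Q^\top f\ge P^\top f$ and $n\,\mathrm{KL}(\hat P\|Q)\le x$.*

*Proof.* Assume $x\ge0$ and $P^\top f=0$, and let $b=\max f$. If $\hat P^\top f\ge0$, take $Q=\hat P$. This case holds almost surely if $b=0$.

Otherwise let $\alpha^\star$ maximize $\phi(\alpha)=\sum_s\hat P(s)\ln(1-\alpha f(s))$ on $[0,1/b]$. Since $\phi'(0)>0$, we have $\alpha^\star>0$, and $1-\alpha^\star f>0$ on the support of $\hat P$. On that support put $Q_0=\hat P/(1-\alpha^\star f)$.

Let $\gamma=\phi'(\alpha^\star)=-Q_0^\top f$. Then $\gamma\ge0$, and $\gamma=0$ unless $\alpha^\star=1/b$. The total mass of $Q_0$ is $1-\alpha^\star\gamma$. Add the missing mass at a maximizer of $f$ to obtain $Q$. Then $Q^\top f=-\gamma+\alpha^\star\gamma b=0$ and $\mathrm{KL}(\hat P\|Q)\le\phi(\alpha^\star)$.

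For each fixed $\alpha$, the product $Z(\alpha)=e^{n\phi(\alpha)}=\prod_{l\le n}(1-\alpha f(s_l))$ is nonnegative with mean one. If $\alpha=(n\alpha^\star+\alpha')/(n+1)$ with $\alpha'\in[0,1/b]$, then
$$Z(\alpha)\ge\Big(\frac n{n+1}\Big)^nZ(\alpha^\star)\ge Z(\alpha^\star)/e.$$
Such $\alpha$ fill a fraction $1/(n+1)$ of $[0,1/b]$. So $Z(\alpha^\star)$ is at most $e(n+1)$ times the average of $Z$ over this interval. Markov's inequality for that average finishes the proof. ∎

**Lemma C.2.** *If $f$ takes values in $[0,H]$ and $h=h(P,Q)$, then*
$$|(Q-P)^\top f|\le2h\,\sigma_P(f)+Hh^2,\qquad\sigma_Q(f)\le\sigma_P(f)+Hh.$$

*Proof.* Let $\bar f=f-P^\top f$, so that $|\bar f|\le H$. For the first bound, pair $\bar f$ with
$$Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$$
and use Cauchy–Schwarz. For the second, $\sigma_Q(f)\le\|\sqrt Q\,\bar f\|_2\le\|\sqrt P\,\bar f\|_2+Hh$. ∎

**Lemma C.3.** *Let $\mathbb P,\mathbb P'$ be the path laws of two finite Markov chains with $J$ transitions and the same initial state. Let $h_l$ be the Hellinger distance between their kernels at step $l$ and the state then occupied. Then $\mathrm{TV}(\mathbb P,\mathbb P')^2\le8\,\mathbb E_{\mathbb P}\sum_{l<J}h_l^2$.*

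*Proof.* Under $\mathbb P$, let $Y_l$ be the square root of the likelihood ratio of the first $l$ transitions, with $Y_0=1$. Conditionally on these transitions, $\mathbb EY_{l+1}^2\le Y_l^2$ and $\mathbb EY_{l+1}=Y_l(1-h_l^2/2)$. So $(Y_l-1)^2$ has conditional drift at most $Y_lh_l^2$.

Let $\tau$ be the first $l$ with $Y_l\ge2$, or $J$ if there is none. Then $\mathbb E(Y_\tau-1)^2\le2\,\mathbb E\sum_lh_l^2$. On every path, $(1-Y_J)_+\le|Y_\tau-1|$. Therefore
$$\mathrm{TV}(\mathbb P,\mathbb P')=\mathbb E(1-Y_J^2)_+\le2\,\mathbb E(1-Y_J)_+\le2\Big(2\,\mathbb E\sum_lh_l^2\Big)^{1/2}.\qquad∎$$
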